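# Online Generation Scheduling in Microgrids with a Battery: Matching Bounds and the Limit of Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A microgrid operator must choose between local generators, which have startup costs, and the external grid. Without storage, the best competitive ratio is at most 3 and tends to 1 as the prediction window grows. We study the problem with a battery. Our model has continuous time, a lossless battery with no power limit, arbitrary renewable surplus, and $N$ identical fast generators whose total capacity covers the net demand.

For one generator, we give a deterministic algorithm that is optimal in the worst case over generator and battery capacities, both without prediction and for every window above an explicit length. Under a flat tariff, the two worst-case ratios are $2+\sqrt2$ and $(3+\sqrt5)/2$. Hence the value of prediction saturates. For every fleet size, battery size, price range and window, we also determine the optimal deterministic and randomized ratios up to absolute constant factors.

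## 1 Introduction

Generation scheduling in a microgrid is a sequence of commitments made under uncertainty. Starting a generator pays off only if enough demand follows, and renewable output makes that demand hard to anticipate. Lu et al. [1] showed that the algorithm CHASE is 3-competitive for any number of identical generators. Menati, Chau and Chen [2] sharpened the way this guarantee approaches 1 when the next $w$ time units are known. Both papers exclude storage, and [2] names its inclusion as future work.

A battery changes the problem because the offline optimum can use it too. The optimum can produce energy long before the matching demand enters any prediction window. An online algorithm that does the same risks having its stored energy displaced by free renewable energy.

We quantify this effect in continuous time, for an ideal battery and identical fast generators that together cover the net demand. Let $\beta$ be the startup cost, $L$ the capacity of a generator, $c_m$ its running cost, and $c$ its cost per unit of energy at full output. Let $B$ be the battery capacity, $\theta=p_{\max}/p_{\min}$ the price spread, and $\alpha=c/p_{\max}\le1$. Our contributions are as follows.

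1. **An algorithm for one generator.** For $c<p_{\min}$, we achieve the ratio $\min\{R_\mu,1/\alpha\}$, where $R_\mu>1$ solves
$$R=\theta+(1-\alpha\theta)\Big(1+\mu+\frac1{R-1}\Big).\tag{1}$$
Here $\mu=(1-w/W)^+$ for an explicit length $W$. The algorithm's thresholds do not depend on $B$. For $c\ge p_{\min}$, the optimal ratio is exactly $\theta$.

2. **Matching lower bounds.** Among deterministic algorithms, this ratio is optimal at $w=0$ in the worst case over $L$ and $B$. It is also optimal for every $w\ge W$, for every generator, as $B\to\infty$. With a large battery, therefore, no finite window brings the ratio close to 1. For $0<w<W$, our bounds differ by less than 1, and we do not determine the exact value.

3. **The ratio of a fleet.** For all $N$, $B>0$ and $w$, the optimal ratio, deterministic or randomized, is $\Theta(\theta+\Gamma)$, where
$$\Gamma=\min\Big\{N,\ \frac{\min\{B,\beta/c\}}{Lw},\ \frac1\alpha,\ \frac{cL}{c_m}+\frac{p_{\max}B}{\beta}\Big\}.\tag{2}$$
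The second term is infinite when $w=0$. So a battery can raise the ratio from 3 to order $N$. A window of length $\min\{B,\beta/c\}/L$ removes the dependence on $N$.

## 2 Related Work

The closest work is on generation scheduling without storage. CHASE attains the ratio $3-2\alpha$ and handles fleets by slicing demand into layers [1]. Later work studies randomization and interval forecasts [3], and better use of the window [2]. We borrow the cumulative cost difference of CHASE, and the idea of starting early when the window justifies it.

Online storage management has been studied without generators [4, 5]. A linear dependence on the price spread under renewable surplus already appears in [4], so the term $\theta$ is not a new phenomenon. Lechowicz et al. [6] combine storage with a penalty proportional to changes in the purchase rate. Their decisions are continuous and carry no fixed startup cost.

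Online lot-sizing has setup and holding costs, and a lower bound of 2 is known [7]. It has no free supply that displaces inventory. In power-down scheduling [8, 9], a job is known as soon as it can be processed, whereas our offline optimum can serve demand that is still unannounced. Our fleet algorithm uses break-even time blocks and doubling, which are familiar in that area [9].

Load following and cycle charging are classical dispatch rules for diesel–battery systems [10]. Our single-generator algorithm combines them. We also use cumulative curves as in [11], and the standard device of padding an input to defeat look-ahead [12].

| Reference | Startup cost | Storage | Ratio as $w\to\infty$ |
|---|---|---|---|
| [1, 2] | yes | no | tends to 1 |
| [4, 5, 6] | no | yes | not comparable |
| This work | yes | yes | $\min\{R_0,1/\alpha\}$ (deterministic, $N=1$, $c<p_{\min}$, $B\to\infty$) |

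## 3 Generation Scheduling Problem with Storage

### 3.1 System Model

**Net demand.** The horizon $[0,T]$ is not known in advance. The net demand $a(t)$ is demand minus renewable output, and a negative value is a surplus. We assume $a(t)\le NL$.

**External grid.** Energy can be bought, but not sold, at a price $p(t)\in[p_{\min},p_{\max}]$, where $p_{\min}>0$. The input $(a,p)$ is piecewise constant and left-continuous, with $a=0$ after $T$.

**Local generation.** Each generator has capacity $L$, startup cost $\beta>0$, running cost $c_m>0$ per unit time, and fuel cost $c_o\ge0$ per unit of energy. All are initially off. There are no ramping or minimum-time constraints. Heat is omitted until Corollary 2.

**Battery.** The battery has capacity $B>0$ and is initially empty. It has no losses and no power limit. Energy that arrives when it is full is curtailed at no cost.

We write
$$\kappa=c_m/L,\qquad c=c_o+\kappa,\qquad \alpha=c/p_{\max},\qquad \theta=p_{\max}/p_{\min},\qquad S=\min\{B,\beta/c\}.$$
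As in [2], we assume $\alpha\le1$.

### 3.2 Problem Formulation

A schedule specifies the number $y(t)\in\{0,\dots,N\}$ of running generators, their output $u(t)$, and the purchase rate $v(t)$. Here $y$ is a right-continuous step function, and $u,v$ are bounded and measurable. The goal is to minimize
$$\mathrm{Cost}=\int_0^T(pv+c_ou+c_my)\,dt+\beta\cdot(\text{number of startups})$$
subject to
$$0\le u\le Ly,\qquad v\ge0,\qquad \dot b=u+v-a-o,\qquad 0\le b\le B.$$
The variable $b$ is the battery level. The curtailment $o\ge0$ vanishes unless $b=B$.

We often split the operating cost into an energy term and an *idling* term:
$$c_ou+c_my=cu+\kappa(Ly-u).\tag{3}$$

**Definition 1.** An online algorithm has window $w$ if its decisions on $[0,t]$ depend only on the input on $[0,t+w]$. It is $R$-competitive if $\mathrm{Cost}\le R\cdot\mathrm{OPT}+\text{const}$ on every input, where OPT is the offline optimum. For randomized algorithms we use expected cost against an oblivious adversary. $\mathsf{CR}^*(w)$ is the infimum of $R$ over deterministic algorithms.

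Our upper bounds need no additive constant, and our lower bounds allow one.

## 4 Preliminaries on Feasible Schedules

The *passive* schedule never starts a generator and buys only when its battery is empty. Let $b_0(t)$ be its battery level and $d(t)\in[0,NL]$ its purchase rate, which we call the *deficit*. Define
$$D(t)=\int_0^td,\qquad U(t)=D(t)+B-b_0(t).$$
Both curves are computable online. The floor $D(t)$ is the energy that must be supplied by time $t$. The ceiling $U(t)$ is the most that can usefully have been supplied by then.

The *curve* of a supply $g=u+v$ is
$$P_g(t)=\min\Big\{\int_0^tg,\ \min_{s\le t}\Big(U(s)+\int_s^tg\Big)\Big\}.\tag{4}$$
This is the largest Lipschitz function with $P(0)=0$, $\dot P\le g$ and $P\le U$. It satisfies $\dot P_g=g$ wherever $P_g<U$. Statements about derivatives hold almost everywhere.

We say that $g$ *covers* an interval $[x,x']$ if some Lipschitz function $\Pi$ satisfies
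$$\Pi(0)=x,\qquad \dot\Pi\le g,\qquad \langle D\rangle\le\Pi\le\langle U\rangle,$$
where $\langle\cdot\rangle$ denotes projection onto $[x,x']$.

**Lemma 1.**

(a) A supply $g$ is feasible on $[0,t]$ if and only if $P_g\ge D$ there, and if and only if $g$ covers $[0,D(t)]$. Its battery is full exactly when $P_g=U$.

(b) If $g$ covers $[x,x']$ and $g'$ covers $[x',x'']$, then $g+g'$ covers $[x,x'']$.

(c) At no extra cost, every feasible schedule can be made *waste-free*, meaning that $\dot P=u+v$ and $P(T)=D(T)$.

*Proof.* See Appendix A. ∎

Stars denote a waste-free offline schedule. Our upper bounds hold against every such schedule, so we call its cost OPT.

By (c), $\mathrm{OPT}\ge\min\{c,p_{\min}\}D(T)$. Hence the passive schedule is $\max\{\theta,1/\alpha\}$-competitive.

## 5 Storage-Aware Online Algorithm

In Sections 5 and 6 we take $N=1$ and $c<p_{\min}$.

### 5.1 Intuitions

Two risks arise when the generator is about to stop.

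- If the algorithm stores too little, a slow trickle of demand forces repeated startups, while the optimum serves the trickle from its battery. Storing $X$ units per startup gives the ratio $1+\beta/(cX)$ on such inputs.
- If it stores too much, a renewable surplus may fill the battery anyway. The cost $cX$ is then lost.

The second loss can occur only when the battery becomes full. At that moment the optimum holds no more energy than the algorithm does. The algorithm can therefore return to the grid once its reserve is used up.

### 5.2 Algorithm Description

Set
$$q=p_{\min}-c,\qquad Q=\frac\beta q,\qquad W=\frac\beta{c_m}+\frac QL,\qquad \mu=\Big(1-\frac wW\Big)^+,\qquad X=\frac{\beta}{(R_\mu-1)c}.$$
Equation (1) has a unique root above 1, because its right side decreases in $R$. Let $P$ be the algorithm's curve.

**Algorithm 1: CHASEbat$(w)$.** Repeat the following phase. It begins at a time $t_0$ with $P=D$ and a counter $\Delta=0$.

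1. **Buy.** Buy the deficit until the first time $t_1$ with $D(t_1)-D(t_0)=Q$. Let $\dot\Delta=qd-\kappa(L-d)$, reflected at zero.
2. **Follow.** Run the generator with $u=d$, and let $\dot\Delta=-\kappa(L-d)$. Continue until $\Delta=0$.
3. **Cycle.** Run at full output for time $X/L$. Then switch off and supply nothing until $P=D$. If the battery was never full during this cycle, repeat the cycle. Otherwise end the phase.

**Use of the window.** Let $s$ be the last minimizer of $\Delta$ on $[\max\{t_0,t_1-w\},t_1]$. Start the generator at $s$, and on $[s,t_1]$ generate the deficit instead of buying it.

The last rule can be applied online because $t_1\le s+w$. It changes neither $P$ nor $\Delta$. The schedule is feasible because $d\le L$.

## 6 Performance Analysis

**Theorem 1.** Let $N=1$ and $c<p_{\min}$. For every $B>0$ and $w\ge0$, CHASEbat$(w)$ is $R_\mu$-competitive.

*Sketch of Proof.* Beyond the energy cost $cD(T)$, the optimum pays at least $\beta$ per completed Buy stage. To serve two such stages with one startup, it must stay on until the algorithm's battery is full. It then idles at least as much as the algorithm. Each repeated cycle is paid for by the $X$ units consumed before it. Appendix B gives the full proof. ∎

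Let CHASEbat$^+(w)$ use the passive schedule if $1/\alpha<R_\mu$, and CHASEbat$(w)$ otherwise.

**Corollary 1.** Under the same assumptions, CHASEbat$^+(w)$ is $\min\{R_\mu,1/\alpha\}$-competitive. Under a flat tariff, its ratio is at most $2+\sqrt2$ for all $w$, and at most $(3+\sqrt5)/2$ for $w\ge W$.

The two constants are the roots of (1) with $\theta=1$, $\alpha=0$, and $\mu=1$ or $\mu=0$.

## 7 Multiple Generator Scenario

Storage breaks the layering argument of [1]. The optimum can charge slowly with one generator and later meet a spike that would otherwise need all $N$.

**Theorem 2.** For all $N\ge1$, $B>0$ and $w\ge0$, we have $\mathsf{CR}^*(w)=O(\theta+\Gamma)$, with $\Gamma$ as in (2) and an absolute implied constant.

*Sketch of Proof.* We give one algorithm for each term of $\Gamma$. The two main ones alternate purchases with sessions of fixed length, and double the number of generators within a session. With prediction, about $S/(Lw)$ generators per offline startup reproduce the energy that the optimum stored in advance. Appendix C gives the full proof. ∎

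The upper bounds extend to two richer models.

**Corollary 2.**

(a) Add co-generation as in [2], with heat recovery efficiency $\eta$, gas price $c_g$, and $c_o\ge\eta c_g$. Then each upper bound above increases by at most 1.

(b) If the battery retains only a fraction $\zeta\in(0,1]$ of its net inflow, the ratio $O((\theta+\Gamma)/\zeta)$ is achievable.

*Proof.* See Appendix C.5. ∎

## 8 Lower Bounds on the Competitive Ratio

**Theorem 3.** Let $N=1$, and fix $\beta$, $p_{\min}$, $p_{\max}$ and $c<p_{\min}$.

(a) For every $R<\min\{R_0,1/\alpha\}$ there is a $B_0$ such that $\mathsf{CR}^*(w)\ge R$ for all $B\ge B_0$, all finite $w$, and every generator with full-output cost $c$.

(b) Fix $c_m$ as well, and put $c_o=c-c_m/L$. For every $R<\min\{R_1,1/\alpha\}$ there is a $B$ such that $\mathsf{CR}^*(0)\ge R$ for all sufficiently large $L$.

*Sketch of Proof.* The adversary releases a small demand whenever the generator is off. As soon as the algorithm overspends, a surplus displaces its reserve. Below the stated ratio, the algorithm's budget shrinks at every restart, so it must eventually overspend. Appendix D gives the full proof. ∎

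Thus Corollary 1 is tight at $w=0$ and for $w\ge W$, in the worst case over capacities. Taking $\theta=1$ and $\alpha\to0$ shows that neither $2+\sqrt2$ nor $(3+\sqrt5)/2$ can be lowered.

**Theorem 4.** For all $N\ge1$, $B>0$ and $w\ge0$, every randomized online algorithm has ratio at least $\theta$ and at least $\Omega(\Gamma)$, with an absolute implied constant.

*Proof.* See Appendix E. ∎

Theorems 2 and 4 give the order $\Theta(\theta+\Gamma)$. For example, with a flat tariff, $B\ge\beta/c$ and no prediction, the optimal ratio is $\Theta(\min\{N,1/\alpha\})$. If $p_{\min}\le c$, the passive schedule matches Theorem 4 and the ratio is exactly $\theta$.

## 9 Numerical Example

Take the 3 MW generator of [2]. In dollars, it has $\beta=1400$, $c_m=110$ per hour and $c_o=0.051$ per kWh. Omit heat, and use an illustrative flat tariff of 0.20 per kWh.

Then $1/\alpha\approx2.28$, $R_0\approx2.08$ and $W\approx16.9$ hours. With a large battery, a perfect day-ahead forecast gives the guarantee 2.08. No longer forecast improves it in the limit $B\to\infty$.

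## 10 Conclusion and Future Work

With an ideal battery, prediction has a different role than in [1, 2]. A finite window removes the dependence on fleet size, but no finite window gives near-optimality when the battery is large.

The exact deterministic ratio for $0<w<W$ and the exact randomized ratios remain open. So do the cases of power-limited batteries, non-identical generators, and demand above the fleet's capacity.

## A Proof of Lemma 1

(a) Let $o_0$ be the passive curtailment, and suppose $g$ is feasible with battery level $b$. Wherever $b<b_0$ we have $o=d=0$, so $b-b_0$ is nondecreasing there. Hence $b\ge b_0$ throughout.

The function $P=D+b-b_0$ therefore lies between $D$ and $U$. Where $b_0<B$, we have $\dot P=g-o$. Where $b_0=B$, we have $P=D$ and $\dot P=0$. So $\dot P\le g$, and $P_g\ge P\ge D$.

Conversely, suppose $P_g\ge D$. Then $b=b_0+P_g-D$ lies in $[0,B]$ and solves the battery equation with $o=o_0+g-\dot P_g\ge0$. This $o$ vanishes unless $b=B$, and $b=B$ is equivalent to $P_g=U$.

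If $P_g\ge D$ on $[0,t]$, then $\min\{P_g,D(t)\}$, held constant after $t$, witnesses a cover of $[0,D(t)]$. Conversely, any witness $\Pi$ gives $P_g\ge\Pi\ge D$ on $[0,t]$.

(b) Add the two witnesses and subtract $x'$. The projections add in the same way.

(c) Let $\bar P(t)=\min\{D(T),\min_{t\le s\le T}P_g(s)\}$. Then $D\le\bar P\le U$ and $0\le\dot{\bar P}\le g$, with $\bar P(0)=0$ and $\bar P(T)=D(T)$. Reduce $u$ and $v$ so that their sum is $\dot{\bar P}$. ∎

## B Proof of Theorem 1

For phase $i$, let $M_i$ be the open interval of values that $D$ traverses during its Buy stage. Let $\mathcal M=\bigcup_iM_i$. We use two lemmas, proved below.

**Lemma 2.** $\mathrm{OPT}\ge cD(T)+q|\mathcal M|$.

**Lemma 3.** Suppose a phase completes its Buy stage and has total deficit $D_F$ during Follow. These two stages, including the first startup, cost at most $p_{\max}Q+(1+\mu)\beta+cD_F$.

Write $R=R_\mu$. Consider such a phase, and let $k\ge0$ be the number of times it repeats the cycle. Each repetition follows a cycle that wasted nothing, and so had deficit exactly $X$. The phase's total deficit therefore satisfies $D_i\ge Q+D_F+kX$.

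By Lemma 3, the phase costs at most
$$\big[p_{\max}Q+(1+\mu)\beta+cX\big]+cD_F+k(\beta+cX).$$
We have $\beta+cX=RcX$ and $1-\alpha\theta=\beta/(p_{\min}Q)$. By (1), the bracket equals $Rp_{\min}Q=R(c+q)Q$. Hence the phase costs at most $R(cD_i+q|M_i|)$.

A final phase with an unfinished Buy stage costs at most $\theta(c+q)|M_i|$, which obeys the same bound. Summing over phases and applying Lemma 2 proves the theorem. ∎

### B.1 Proof of Lemma 2

Let $I$ range over the closures of the maximal intervals on which $y^*=1$. By (3),
$$\mathrm{OPT}\ge cD(T)+q\int v^*+\sum_I\Big(\beta+\kappa\int_I(L-u^*)\Big).$$
The curve $P^*$ rises from $0$ to $D(T)$ at rate $u^*+v^*$. Thus $|\mathcal M|\le\int v^*+\sum_I|P^*(I)\cap\mathcal M|$. It suffices to prove, for each $I$, that
$$q\,|P^*(I)\cap\mathcal M|\le\beta+\kappa\int_I(L-u^*).\tag{5}$$

Since $q|M_i|\le\beta$, this holds if $P^*(I)$ meets at most one $M_i$. Otherwise let $M_i$ and $M_k$ be the first and last that it meets. Define:

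- $x=\inf(P^*(I)\cap M_i)$;
- $t$, the last time with $D(t)=x$, which lies in the Buy stage of phase $i$;
- $f$, the last time in the Cycle stage of phase $k-1$ at which $P=U$.

We first show that $[t,f]\subseteq I$. Some $t'\in I$ has $P^*(t')=x$. Then $D(t')\le x$, so $t'\le t$. Next, $P$ is nondecreasing from $f$ to the end of phase $k-1$, so
$$P^*(f)\le U(f)=P(f)\le\inf M_k.$$
As $P^*(I)$ meets $M_k$, the interval $I$ extends beyond $f$.

We also have $P(t)=D(t)\le P^*(t)$. Writing $g$ for the algorithm's supply, we obtain
$$\int_t^fu^*\le P^*(f)-P^*(t)\le P(f)-P(t)\le\int_t^fg.$$

In all three stages, $\dot\Delta\ge qd\,\mathbf 1_{\rm Buy}-\kappa(L-g)$. Moreover $\Delta(t)\ge0=\Delta(f)$. Hence
$$q\int_t^fd\,\mathbf 1_{\rm Buy}\le\kappa\int_t^f(L-g)\le\kappa\int_I(L-u^*).$$
The left side is the contribution of $M_i,\dots,M_{k-1}$ to (5). The interval $M_k$ contributes at most $\beta$. ∎

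### B.2 Proof of Lemma 3

On $(s,t_1]$ the counter is positive, so it is not reflected. By (3), the generator's cost rate there is
$$cd+\kappa(L-d)=p_{\min}d-\dot\Delta.$$
The Follow stage costs at most $cD_F+\Delta(t_1)$. The total is therefore at most $p_{\max}Q+\beta+\Delta(s)+cD_F$.

It remains to show that $\Delta(s)\le\mu\beta$. Suppose $\Delta(s)>0$. Since $\Delta(t_0)=0$, we have $t_1-w>t_0$, and there is no reflection on $[t_1-w,t_1]$. Let $Y$ be the deficit in that interval. Then
$$\Delta(t_1-w)\le q(Q-Y)=\beta-qY,\qquad \Delta(t_1)\le\beta+\kappa Y-c_mw.$$
Both values are at least $\Delta(s)$. Averaging them with weights proportional to $\kappa$ and $q$ gives
$$\Delta(s)\le\beta-\frac{qc_mw}{q+\kappa}=\beta\Big(1-\frac wW\Big).\qquad∎$$

## C Proof of Theorem 2

The passive schedule handles the case $p_{\min}\le c$ and the term $1/\alpha$. So assume $c<p_{\min}$, which gives $cD(T)\le\mathrm{OPT}$. The parameters are known in advance, so it suffices to give one algorithm for each remaining term of (2).

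For the term $N$, merge the fleet into one generator with parameters $(NL,N\beta,Nc_m,c_o)$. Pretend that the tariff is flat and equal to $Np_{\min}$. The optimum of this instance is at most $N\cdot\mathrm{OPT}$. The true cost of any schedule for it is at most $\max\{1,\theta/N\}$ times its pretended cost. Corollary 1 then gives the ratio $(2+\sqrt2)\max\{N,\theta\}$.

The other two terms share the framework of C.1 and C.2.

### C.1 Removing the Limit on Fleet Size

**Lemma 4.** An online schedule that uses any number of generators can be converted online into one that uses at most $N$, at no more than twice the cost.

*Proof.* Keep the purchases. Feed the planned output $u$ into a fluid queue served at rate $NL$, and generate at the queue's departure rate $u'$. Run $N$ generators while the queue is nonempty, and $\min\{y,N\}$ otherwise.

The queue grows only when $y>N$. The new schedule thus differs from $\min\{y,N\}$ only by staying at $N$ longer, which adds no startups. The added running time is spent at full output, so it costs at most $\kappa\int u\le c_m\int y$.

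Let $g'=u'+v$. If the queue is empty at time $t$, then $\int_s^tg'\ge\int_s^tg$ for all $s\le t$. By (4), $P_{g'}(t)\ge P_g(t)\ge D(t)$. While the queue is nonempty, $g'\ge NL\ge a$, so the battery level does not fall. ∎

From now on we allow any number of generators.

### C.2 Epochs and Sessions

Let $\tau=\beta/c_m$ and $t_0=0$. Epoch $i\ge1$ starts at $t_{i-1}$ and has three steps.

1. Buy the deficit until $\beta/p_{\min}$ units have been bought. Call this time $s_i$.
2. Hold a *session* on $[s_i,e_i]$, where $e_i=s_i+2\tau$. A subroutine covers $[D(s_i),D(e_i)]$ with a supply that ends by $e_i$ and depends only on the input up to $e_i$. One extra generator runs at full output for the last $\beta/(cL)\le\tau$ time units. It supplies $\beta/c$ units at cost $2\beta$.
3. Let $P^i$ be the curve of the total supply of epochs $1,\dots,i$. End the epoch at the first time $t_i\ge e_i$ with $P^i=D$.

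By Lemma 1 and induction, the schedule is feasible. Also, $s_i$ is determined by the input up to time $s_i$.

We will use the inequality
$$\beta y^*(t)\le\text{offline cost in }(t-\tau,t].\tag{6}$$
It holds because each generator that is on at $t$ either started in this interval or ran throughout it.

**Lemma 5.** There are at most $3\,\mathrm{OPT}/\beta$ sessions.

*Proof.* The optimum either starts a generator or buys everything, so $\mathrm{OPT}\ge\min\{\beta,p_{\min}D(T)\}$. If there is a session, then $\mathrm{OPT}\ge\beta$. Now consider a session $i$ that is followed by another.

*Case 1: $P^i<U$ throughout $[e_i-\tau,t_i]$.* None of the extra energy is wasted, so $D(t_i)-D(e_i)\ge\beta/c$. This happens at most $cD(T)/\beta\le\mathrm{OPT}/\beta$ times.

*Case 2: otherwise.* Let $f$ be the last time in that interval with $P^i=U$. Then $P^*(f)\le U(f)\le D(t_i)$. So the optimum supplies at least $\beta/p_{\min}$ units during $(f,s_{i+1}]$. It either buys them all or has a generator on at some time in that interval. Since $f\ge s_i+\tau$, inequality (6) shows that it pays at least $\beta$ in $(s_i,s_{i+1}]$ either way. This also happens at most $\mathrm{OPT}/\beta$ times. ∎

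Let $O_i$ be the offline cost in $(s_i-2\tau,e_i]$. Put
$$D_i=D(e_i)-D(s_i),\qquad \Lambda_i=\beta+O_i+cD_i.$$
Each time lies in at most two of these intervals, so $\sum_i\Lambda_i\le6\,\mathrm{OPT}$.

For a fixed session, let $n^*$ be the maximum of $y^*$ on $[s_i-\tau,e_i]$. Let $V^*$ be the amount that the optimum buys in that interval. Then
$$\beta n^*\le O_i,\qquad p_{\min}V^*\le O_i,\tag{7}$$
where the first inequality follows from (6).

Step 1 and the extra generator cost at most $(\theta+2)\beta$ per session. An unfinished step 1 costs at most $\theta\min\{\beta,p_{\min}D(T)\}\le\theta\,\mathrm{OPT}$. Hence a subroutine that costs $O(\chi)\Lambda_i$ per session yields the ratio $O(\theta+\chi)$.

### C.3 A Subroutine without Prediction

Let $\tilde P$ be the curve of the subroutine's own supply, started from $\tilde P(s_i)=D(s_i)$ and capped by $U$ as in (4). Run $n$ generators at full output, beginning with $n=1$. Buy at rate $v=(d-nL)^+$ when $\tilde P=D$. Double $n$ whenever the purchases made at its current value reach $B+n\beta/p_{\min}$.

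Suppose $n\ge n^*$, and put $\xi=(P^*-\tilde P)^+\in[0,B]$. We claim that $v+\dot\xi\le v^*$.

- Where $\xi>0$, we have $\tilde P<U$. So $\dot\xi=u^*+v^*-nL-v\le v^*-v$.
- Where $\xi=0$, we have $\dot\xi=0$. If also $v>0$, then $P^*=\tilde P=D$. Thus $u^*+v^*=d=nL+v$, and $v\le v^*$.

The purchases at such a value of $n$ are therefore at most $B+V^*$. So $n$ is doubled only if $n<n^*$ or $\beta n\le p_{\min}V^*$. By (7), the final value satisfies $\beta n\le2\Lambda_i$.

Generation costs at most $n(\beta+2\tau cL)$. Purchases total at most $nB+2n\beta/p_{\min}$. The session thus costs at most
$$2\Lambda_i\Big(1+\frac{2cL}{c_m}+\frac{p_{\max}B}\beta+2\theta\Big).$$
This gives the last term of (2).

### C.4 A Subroutine with Prediction

Shortening the window if necessary, assume $0<w\le S/L$. Then $w\le\tau$ and $m:=S/(Lw)\ge1$. Divide the session into equal blocks of length $\lambda\in[w/3,w/2]$.

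For block $j=[r,r+\lambda]$, consider supplies that

- are confined to $[(r-\lambda)^+,r+\lambda]$,
- have $u\le nL$, and
- cover $[D(r),D(r+\lambda)]$ with $\dot\Pi=u+v$.

Let $\phi_j(n)$ be the least amount bought by such a supply. This is a finite linear program, because $D$ and $U$ are piecewise linear. It depends only on the input up to $r+\lambda$, which is visible at time $r-\lambda$.

**Lemma 6.** If $n\ge n^*+\min\{B,D_i\}/(L\lambda)$, then $\sum_j\phi_j(n)\le V^*$.

*Proof.* Project $P^*$ onto $[D(r),D(r+\lambda)]$. This gives a cover that uses the offline supply only while $P^*$ is inside that interval. Different blocks therefore use disjoint parts of the offline supply.

Since $P^*\le D+B$, the cover supplies at most $\min\{B,D_i\}$ before time $r-\lambda$. Generate that amount at a constant rate on $[r-\lambda,r]$ instead. Until time $r$, the new witness lies between $\langle D\rangle=D(r)$ and $\langle P^*\rangle$. Afterwards it equals $\langle P^*\rangle$. The new supply has $u\le nL$ and needs no additional purchases. ∎

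Let $n_j$ be the least $n\in\{1,2,4,\dots\}$ with
$$m\,p_{\min}\sum_{k\le j}\phi_k(n)\le\beta n.$$
The sequence $n_j$ is nondecreasing. At time $(r-\lambda)^+$, raise the number of running generators to $2n_j$ and begin the plan that attains $\phi_j(n_j)$. At most two plans overlap, so this capacity suffices. Switch all these generators off at $e_i$.

Let $n$ be the last value of $n_j$. By Lemma 6,
$$n\le2\max\Big\{1,\ n^*+\frac{\min\{B,D_i\}}{L\lambda},\ \frac{m\,p_{\min}V^*}\beta\Big\}.$$
We have $\beta\min\{B,D_i\}\le S(\beta+cD_i)$ and $S/(L\lambda)\le3m$. With (7), this gives $\beta n\le6m\Lambda_i$.

Startups and running cost at most $2n(\beta+3\tau c_m)=8\beta n$. Fuel costs at most $cD_i$. The blocks with $n_j=n'$ together spend at most $\theta\beta n'/m$ on purchases, so all purchases cost at most $2\theta\beta n/m$.

The session therefore costs $O(m+\theta)\Lambda_i$. This gives the second term of (2) and completes the proof of Theorem 2. ∎

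### C.5 Proof of Corollary 2

(a) Schedule electricity as before, and meet all heat demand with gas. The optimum without heat is at most OPT. Since $c_o\ge\eta c_g$, the offline schedule pays at least $c_g$ per unit of heat from either source. So the gas bill is at most OPT.

(b) Let $\psi(x)=\min\{x,\zeta x\}$ and $a'=-\psi(-a)\le NL$. The lossy battery has net inflow $\psi(g-a)$, and
$$\zeta g-a'\le\psi(g-a)\le g-a'.$$
By the right inequality, the lossless optimum on $a'$ is at most the lossy optimum on $a$.

Apply Theorem 2 to $a'$, obtaining a supply $g$. Multiply that schedule by $\lceil1/\zeta\rceil$ and pass it through the queue of Lemma 4, obtaining $g'$.

When the queue is empty at time $t$, the left inequality gives $\int_s^t\psi(g'-a)\ge\int_s^t(g-a')$ for all $s\le t$. The lossy level is then at least the lossless one. While the queue is nonempty, the level does not fall. ∎

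## D Proof of Theorem 3

Take $\mu=0$ for part (a) and $\mu=1$ for part (b). Fix $1<R<\min\{R_\mu,1/\alpha\}$ and a small $\varepsilon>0$. Let $q$ and $Q$ be as in Section 5.2.

**The input.** A *reset* consists of a fill, with $a=-L$ for time $B/L$, followed by a drain, with $a=L$ for time $B/L$. Every feasible schedule has $P=D$ at the end of the fill. The price is $p_{\min}$ during drains and $p_{\max}$ at all other times.

The input consists of rounds, and each round consists of steps. A step has four parts:

1. zero demand for time $w$;
2. a reset, if this is the first step of the round;
3. demand $L$ for time $\varepsilon/L$;
4. zero demand until the first moment at which the algorithm's generator is off.

Part 1 lets the adversary choose each step after seeing the outcome of the previous one. If part 4 never ends, the ratio is unbounded.

Let $A_n$ be the algorithm's cost in the first $n$ steps of a round, excluding the idling term of (3). The round ends at the first $n$ with $A_n\ge C(n\varepsilon)$, where
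$$C(Y)=RcY+(R-\mu)\min\{qY,\beta\}.$$

**Lemma 7.** There are $\varepsilon>0$ and $B_0$, depending only on $R,\mu,\beta,c,p_{\min},p_{\max}$, such that every round ends with $n\varepsilon\le B_0$.

Take $B\ge B_0$. In a round with total deficit $Y$, an offline schedule can buy or generate $Y$ at rate $L$ during the drain. This costs $cY+\min\{qY,\beta\}$. Let $\mathrm{Idle}$ be the algorithm's total idling cost. Summing over rounds gives
$$\mathrm{Cost}-\mathrm{Idle}\ge(R-\mu)\,\mathrm{OPT}+\mu cD(T).\tag{8}$$
After $M$ rounds, $\mathrm{OPT}\ge c\varepsilon M$. Letting $M\to\infty$ proves (a).

For (b) we have $w=0$, so the algorithm's generator is off for time at most $3B/L$ per round. Hence
$$c_mT\le\mathrm{Idle}+\kappa\int u+3\kappa BM.$$
Keeping the generator always on shows that $\mathrm{OPT}\le\beta+c_mT+cD(T)$. Combine these two bounds with (8), and use $c\int u\le\mathrm{Cost}$. This yields
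$$\Big(1+\frac\kappa c\Big)\mathrm{Cost}\ge\Big(R-\frac{3\kappa B}{c\varepsilon}\Big)\mathrm{OPT}-\beta.$$
As $L\to\infty$, we have $\kappa\to0$ while $B$ and $\varepsilon$ stay fixed. Applying this with a slightly larger $R$ proves (b). ∎

### D.1 Proof of Lemma 7

Consider only steps that do not end the round, so that $A_n<C(n\varepsilon)$. Let $G_n\ge n\varepsilon$ be the energy supplied in the first $n$ steps. The overhead $J_n=A_n-cG_n$ consists of the startup costs and $\int(p-c)v$. Define
$$Z_n=(R-\mu)\beta+RcG_n-A_n,\qquad K=\frac{R\beta}{R-1}.$$
Then $Z_n>0$.

Since $A_1<Rp_{\min}\varepsilon$, at most $R\varepsilon$ units are bought during the drain. All other purchases are at price $p_{\max}$.

*Before the first startup.* Here
$$p_{\max}(n-R)\varepsilon\le A_n<Rcn\varepsilon+R\beta.$$
As $p_{\max}>Rc$, this bounds $n\varepsilon$.

*The first startup.* Suppose it occurs in step $n$, and put $Y=n\varepsilon$. The earlier steps were served by purchases, so
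$$J_n\ge\beta+(p_{\max}-c)\big(Y-(R+1)\varepsilon\big).$$
Since $Z_n=(R-\mu)\beta+(R-1)A_n-RJ_n$, we get $Z_n\le F(Y)+R(R+1)p_{\max}\varepsilon$, where
$$F(Y)=-\mu\beta+(R-1)C(Y)-R(p_{\max}-c)Y.$$

The function $F$ is affine on $[0,Q]$, and afterwards it has slope $R(Rc-p_{\max})<0$. We have $F(0)\le0$. Because $R<R_\mu$, we also have
$$F(Q)=R\beta\Big(\frac{R-\theta}{1-\alpha\theta}-1-\mu\Big)<K.$$
So we can fix $\delta>0$, and then $\varepsilon$, such that $Z_n\le K-\delta$ and $Rc\varepsilon\le\delta/2$. At this step $cG_n<C(Y)$ is also bounded.

*Later steps.* Put $x=c(G_n-G_{n-1})$ and $j=J_n-J_{n-1}$. From $A_n<C(n\varepsilon)$ and $n\varepsilon\le G_{n-1}+\varepsilon$ we get
$$x+j<Z_{n-1}+\delta/2.$$
By definition, $Z_n-Z_{n-1}=(R-1)x-j$. Assume inductively that $Z_{n-1}\le K-\delta$. The step begins with the generator off, so there are two cases.

- If there is no startup, then $j=(1/\alpha-1)x$. So $Z$ falls by $(1/\alpha-R)x$.
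- If there is a startup, then $j\ge\beta$ and $x<K$. So
$$Z_n-Z_{n-1}=(R-1)(x+j)-Rj\le-(R-1)\delta/2.$$

In both cases $Z$ falls by at least $c_1x$, where
$$c_1=\min\Big\{\frac1\alpha-R,\ \frac{(R-1)\delta}{2K}\Big\}>0.$$
As $Z$ stays positive, the values of $x$ sum to at most $K/c_1$. This bounds $G_n$, and hence $n\varepsilon$. ∎

## E Proof of Theorem 4

Fix $Y\in(0,B]$ and $\pi\in(0,1]$. The input has $M$ independent rounds of equal length $\ell$. Each round consists of

- a reset, as in Appendix D;
- a pause of length $w$ with zero demand;
- a slot of length $Y/(NL)$, which carries demand $NL$ (a *spike*) with probability $\pi$, and zero demand otherwise.

If $w\le B/L$, we may omit the pause. The price is $p_{\max}$ throughout, except where stated below.

Let $t'$ be the time $w$ before the slot. Let $E$ be the energy supplied from the end of the fill to $t'$, and let $n_0=y(t')$. Both are independent of whether the spike occurs. Let $V$ and $k$ be the amount bought and the number of startups in the rest of the round.

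If the spike occurs, feasibility requires
$$Y\le E+V+\nu(n_0+k),\qquad \nu=\min\{Y,\ Lw+Y/N\}.$$
Indeed, each generator supplies at most $Lw+Y/N$ after $t'$. If $\nu=Y$, the inequality is trivial unless $n_0+k=0$.

A generator that stays on for time $x$ is on at no more than $1+x/\ell$ of the times $t'$. Hence $\sum n_0\le\mathrm{Cost}\cdot(1/\beta+1/(c_m\ell))$.

Multiply the feasibility inequality by the indicator of a spike, take expectations, and sum over rounds. This gives
$$\pi YM\le\mathbb E[\mathrm{Cost}]\Big(\frac\pi{c'}+\frac1{p_{\max}}+\frac{2\nu}\beta+\frac{\pi\nu}{c_m\ell}\Big),\tag{9}$$
where $c'$ is the smaller of $c$ and the lowest price used.

Suppose the algorithm is $R$-competitive. Put $m'=\min\{N,S/(Lw)\}$, so that $\nu\le2S/m'$ when $Y=S$. In each case below, the offline schedule supplies $Y$ during the drain of exactly those rounds that have a spike. We let $M\to\infty$ first.

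**Price spread.** Keep the pause, and use the price $p_{\min}$ during drains. Then $\mathbb E[\mathrm{OPT}]\le p_{\min}\pi YM$. Letting $\pi\to0$ and $Y\to0$ in (9) gives $R\ge\theta$.

**Rare spikes.** Keep the pause and take $Y=S$. One startup per spike gives
$$\mathbb E[\mathrm{OPT}]\le(\beta+cS)\pi M\le2\beta\pi M.$$
Letting $\pi\to0$ in (9) yields
$$\frac1R\le\frac{2\beta}{p_{\max}S}+\frac8{m'}.\tag{10}$$
If $B\ge\beta/c$, then $p_{\max}S/\beta=1/\alpha$, and (10) gives $R=\Omega(\Gamma)$.

**Frequent spikes.** Now let $B<\beta/c$, so that $S=B$. We may assume $w\le B/L$, since otherwise $\Gamma<1$. Omit the pause, and take $Y=B$ and $\pi=\kappa/c$. Then $2B/L\le\ell\le3B/L$.

Keeping one generator always on gives
$$\mathbb E[\mathrm{OPT}]\le\beta+M(3\kappa B+\pi cB)=\beta+4c\pi BM.$$
By (9),
$$\frac1R\le4\Big(\frac\kappa c+\alpha+\frac5{m'}\Big).\tag{11}$$

Inequality (10) gives $R=\Omega(\min\{m',p_{\max}B/\beta\})$. Inequality (11) gives $R=\Omega(\min\{m',1/\alpha,cL/c_m\})$. The larger of these two bounds is $\Omega(\Gamma)$. ∎
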